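# A Tight Equivalence of Fixed Points and No Regret Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Kale proved that minimizing regret against $N$ deviations is polynomially equivalent to approximating fixed points of their convex combinations. Their algorithm spends $O(\varepsilon^{-2}\log N)$ fixed points to reach average regret $\varepsilon$, while their converse recovers only one. We close this gap. One run of a deterministic no regret algorithm can be made to solve $\Omega(\varepsilon^{-2}\log N)$ unrelated fixed point problems.

We then treat arbitrary randomized algorithms with $F$ calls to a fixed point oracle and $Q$ evaluations of the deviations. For payoffs in $[0,1]$ and $N\ge\varepsilon^{-4}$, average regret $\varepsilon$ is attainable on all convex domains if and only if $F+\varepsilon Q$ is at least of order $\varepsilon^{-2}\log N$. Up to logarithmic factors, this already holds for $N$ of order $\log(1/\varepsilon)$.

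## 1 Introduction

An agent repeatedly picks a point in a convex set and receives a concave payoff. In hindsight, she asks whether some rule from a set $\Phi$ of $N$ deviations, applied to all her choices, would have earned more. The largest such improvement is her $\Phi$-regret. When every player of a game keeps it small, the empirical play approaches the set of $\Phi$-equilibria.

Hazan and Kale [10] showed that an efficient deterministic no $\Phi$-regret algorithm exists exactly when fixed points of convex combinations of $\Phi$ can be approximated efficiently. The two directions have very different costs. Their algorithm, like that of Gordon, Greenwald and Marks [9], computes a new fixed point in every round. Their converse uses a whole run to find a single fixed point. Since the convex combination changes slowly, a better algorithm might reuse most of its work.

Later work showed that randomization removes the need for exact fixed points. Zhang, Anagnostides, Farina and Sandholm [13] play a random point of an orbit of length $1/\varepsilon$, which is a fixed point in expectation. Cai, Daskalakis, Luo, Wei and Zheng [6] extend this to arbitrary payoffs in $[0,1]$. A full run then takes $O(\varepsilon^{-3}\log N)$ evaluations of $\Phi$, in any dimension. Expected fixed points can also be found in time polynomial in the dimension and $\log(1/\varepsilon)$ [14], and stronger relaxations are studied in [1, 2]. The converses in this line of work [8, 13] again extract one solution from a run.

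We show that, in the worst case, the work cannot be reused. Theorem 2 is set in the model of [10]. It turns one run of a deterministic algorithm into solutions of $\Omega(\varepsilon^{-2}\log N)$ arbitrary fixed point instances, matching the number that the algorithm of [10] consumes.

Theorem 3, our main result, covers every randomized algorithm. The algorithm may query any points, keep its queries secret, mix old solutions, and play points it has never evaluated. It still needs $\Omega(\varepsilon^{-2}\log N)$ fixed points or $\Omega(\varepsilon^{-3}\log N)$ evaluations. Thus the reduction of [10] and the orbit method of [6, 13] are both optimal, and combining them gains only a constant factor.

Theorem 3 concerns bounds that are independent of the dimension, for payoffs in $[0,1]$ and continuous deviations. Its hard instance is a simplex of exponential dimension with linear payoffs. Polynomial dimension suffices against algorithms that deterministically compute a mixture of evaluated points (Corollary 6). We do not settle the randomized complexity when payoffs are further required to have Euclidean gradients of norm at most one.

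The proofs borrow several ideas. Releasing a hidden comparator through a martingale comes from repeated games with incomplete information [3]. Resisting oracles and hidden coordinates are standard in optimization lower bounds [11, 12]. The pools of Section 4 are close to the fixed sets of [2], and we analyze them with a convex potential, as in Blackwell's comparison of experiments [5].

## 2 Preliminaries

### 2.1 No regret algorithms

Let $K\subset\mathbb R^n$ be convex and compact, and let $\Phi=\{\phi_1,\dots,\phi_N\}$ consist of continuous maps $K\to K$. In round $t$ the algorithm plays $x_t\in K$ and then sees the whole concave payoff function $f_t$. The adversary chooses $f_t$ knowing $\Phi$ and $x_1,\dots,x_{t-1}$. It sees neither the algorithm's coins nor its oracle calls. All strategies are Borel measurable.

**Definition 1** ($\Phi$-regret). *Let $R_t(i)=f_t(\phi_i(x_t))-f_t(x_t)$. Then*
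$$\mathrm{Regret}_\Phi(T)=\max_i\sum_{t=1}^T R_t(i).$$

We use the standard guarantee of the Hedge algorithm [7]: on $J$ gain vectors in $[-D,D]^N$, its external regret is at most $D\sqrt{2J\ln N}$.

### 2.2 Fixed points

For $\alpha$ in the simplex $\Delta_N$, write $\phi_\alpha=\sum_i\alpha(i)\phi_i$. A $\delta$-fixed point of a map $\phi$ is a point with $\|\phi(x)-x\|_2\le\delta$. In Section 4 the algorithm knows $K$, has unlimited computing power, and accesses $\Phi$ through two oracles.

- $\mathrm{Eval}(x)$ returns all of $\phi_1(x),\dots,\phi_N(x)$.
- $\mathrm{Fix}(\alpha)$ returns some exact fixed point $x$ of $\phi_\alpha$, together with $\mathrm{Eval}(x)$.

An exact fixed point is a valid answer to a request for an approximate or expected one. Our lower bounds therefore apply to those oracles too.

**Definition 2** (Sufficient budget). *Fix $N,T,\varepsilon$. The budget $(F,Q)$ suffices if, for every $K$, some randomized algorithm makes at most $F$ calls to Fix and $Q$ calls to Eval, and has $\mathbb E\,\mathrm{Regret}_\Phi(T)\le\varepsilon T$. This must hold for every $\Phi$, every valid Fix oracle, and every adversary with concave payoffs in $[0,1]$.*

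Throughout, $N\ge2$ and $\varepsilon$ is smaller than a suitable absolute constant.

## 3 Tracking of fixed points by no $\Phi$-regret algorithms

The converse in [10] tests the algorithm against one convex combination. We let the combination move. For $J\le T$, form $J$ consecutive *epochs* of $\lfloor T/J\rfloor\ge T/(2J)$ rounds, and give zero payoff in the remaining rounds. Let $j(t)$ be the epoch of round $t$. Sums over $t$ below omit the remaining rounds.

**Lemma 1.** *Let $\alpha_1,\dots,\alpha_J\in\Delta_N$ be a martingale for a filtration whose $j$-th $\sigma$-field contains $\Phi$ and the run through epoch $j$. Then*
$$\mathbb E\,\mathrm{Regret}_\Phi(T)\ \ge\ \mathbb E\sum_t\langle\alpha_{j(t)},R_t\rangle. \tag{1}$$
*In particular, suppose a deterministic algorithm has regret at most $\varepsilon T$ on linear payoffs with gradients of norm at most one. Then it can be made to track any martingale, in the sense that*
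$$\mathbb E\sum_t\|\phi_{\alpha_{j(t)}}(x_t)-x_t\|_2\le\varepsilon T.$$

*Proof.* The regret is at least $\sum_t\langle\alpha_J,R_t\rangle$. Conditioning the $t$-th term on the run through epoch $j(t)$ gives (1).

For the second claim use, as in [10], the linear payoff whose gradient is the unit vector along $\phi_{\alpha_{j(t)}}(x_t)-x_t$, or zero if this vector vanishes. Then $\langle\alpha_{j(t)},R_t\rangle$ is the length of that vector. ∎

A martingale in $\Delta_N$ can take about $\varepsilon^{-2}\log N$ steps of size $\varepsilon$. We place fixed point instances along its possible paths.

**Theorem 2.** *Let $N\ge6$. There are $m=\Theta(\varepsilon^{-2}\log N)$ and a randomized reduction that, given continuous maps $\psi_1,\dots,\psi_m$ of a convex compact set $K_0$ into itself, builds at most $N$ deviations on $[-1,2]^3\times K_0$ with these properties.*

1. *Evaluating $\Phi$ takes one evaluation of one $\psi_h$. Finding a $\delta$-fixed point of any $\phi_\alpha$ takes one $\delta$-fixed point of one $\psi_h$.*
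2. *One run of any deterministic algorithm as in Lemma 1, with $T\ge m$, yields $80\varepsilon$-fixed points of at least $m/4$ of the maps $\psi_h$ in expectation.*

*The overhead is $\mathrm{poly}(n,N,1/\varepsilon)$ arithmetic operations per call or round.*

*Proof.* Put
$$r=\lfloor\log_6N\rfloor,\quad \ell=\lfloor1/(2000\varepsilon)\rfloor,\quad \rho=1/(2\ell),\quad m=J=r\lfloor\ell^2/18\rfloor.$$
Cut $[0,1]$ into $6^r$ equal intervals, and let $G_i$ be the distribution function of the uniform law on the $i$-th.

*States.* A state $v=(I,s)$ consists of a 6-adic interval $I\subseteq[0,1]$ of length greater than $6^{-r}$ and a vector $s\in(\rho\mathbb Z\cap[-\frac12,\frac12])^3$. It defines a law on $I$: the two halves of the $c$-th third of $I$ get masses $(1+s_c)/6$ and $(1-s_c)/6$, spread uniformly. Write its distribution function as $G_v=\sum_i\alpha_v(i)G_i$. At relative position $\tau$ in the $c$-th third,
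$$G_v=\tfrac13\big(c-1+\tau+s_c\min(\tau,1-\tau)\big). \tag{2}$$

Let $q_c=(2c-1)/6$, and define the closed box
$$Y_v=\{y:\ |G_v(y_c)-q_c|\le\rho/25\text{ for }c=1,2,3\}.$$
These boxes are disjoint. Indeed, if $y\in Y_v$, then (2) places $y_c$ in the $c$-th third of $I$ with $\min(\tau,1-\tau)\ge1/4$. So $I$ is the smallest 6-adic interval containing $y_1$ and $y_3$. Changing $s_c$ changes $G_v(y_c)$ by at least $\rho/12>2\rho/25$, so $y$ also determines $s$.

*Deviations.* Give each state an independent uniform index $h(v)\in[m]$. Let $v(y)$ be a state whose box is nearest to $y$. Let $\omega(y)$ equal one on the boxes and decrease linearly with the distance to them, reaching zero at a third of the least distance between two boxes. Set
$$\phi_i(y,z)=\Big(\big(y_c+q_c-G_i(y_c)\big)_{c\le3},\ \ z+\omega(y)\big(\psi_{h(v(y))}(z)-z\big)\Big).$$
These are continuous self-maps. Property 1 follows by solving the piecewise linear equations $\sum_i\alpha(i)G_i(y_c)=q_c$ and then solving for $z$. There are only $O(N\ell^3)$ states, which bounds the overhead.

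*The martingale.* Start at $([0,1],0)$ and run $r$ phases of $\lfloor\ell^2/18\rfloor$ epochs. Before each epoch, add independent steps $\pm\rho$ to the three coordinates of $s$, unless one has already reached $\pm\frac12$. Between phases, replace $I$ by one of its six parts, drawn according to its mass, and reset $s$ to zero. Both moves preserve the mean of $\alpha_v$.

By Kolmogorov's inequality, the walk stops in a given phase with probability at most $1/6$. The unstopped walk visits the origin at most $1+\sum_{b\ge1}(\pi b)^{-3/2}<3/2$ times in expectation. It therefore never returns with probability at least $2/3$. By time reversal, each step reaches a new site with at least this probability. So the epochs use at least $m/2$ distinct states in expectation, and these carry at least $(1-1/e)m/2>0.3m$ distinct indices in expectation.

Call an epoch with state $v$ *bad* if none of its plays is a $(\rho/25)$-fixed point of $\phi_{\alpha_v}$. By Lemma 1, the expected number of bad epochs is at most $50\varepsilon m/\rho\le m/20$. Every other epoch has a play $(y,z)$ with $y\in Y_v$ and
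$$\|\psi_{h(v)}(z)-z\|_2\le\rho/25\le80\varepsilon.$$
Hence at least $0.3m-m/20=m/4$ instances are solved in expectation. ∎

## 4 Tight Equivalence of Fixed Points and No Regret algorithms

We now allow randomization. Our main theorem is as follows.

**Theorem 3.** *There are absolute constants $C,c_0>0$ such that, whenever $T\ge C\varepsilon^{-2}\log N$:*

1. *If $N\ge\varepsilon^{-4}$, every sufficient budget has $F+\varepsilon Q\ge c_0\,\varepsilon^{-2}\log N$.*
2. *For every integer $1\le k\le N/4$, every sufficient budget has $1+F+\varepsilon Q\ge c_0\,k^{-2}\varepsilon^{-2+18/k}$.*
3. *Every budget with $F+\varepsilon Q\ge C\varepsilon^{-2}\log N$ suffices.*

*Parts 1 and 2 hold even for linear payoffs on a simplex of dimension $2^{\mathrm{poly}(N,T)}$.*

Taking $k=\lceil\log_2(1/\varepsilon)\rceil$ in part 2 gives the bound $\Omega(\varepsilon^{-2}/\log^2(1/\varepsilon))$. Together with part 1, this shows that part 3 is tight up to $O(\log^3(1/\varepsilon))$ for all $N\ge4\lceil\log_2(1/\varepsilon)\rceil$.

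We start with the lower bounds. The new difficulty is that a randomized algorithm can mix old points, and the mixture may be nearly invariant under a map for which none of them is fixed. We first show that one random step of $\alpha$ is likely to defeat all such mixtures at once.

**Definition 3** (Pools). *A pool is a finite set $A$ of nodes. Each node $a$ has a nonnegative vector $z_a$ on $A\times[N]$ of total mass at most one. For $w\in[0,1]^{A\times[N]}$, let*
$$\mathrm{gain}_{\alpha,w}(a)=\sum_i\alpha(i)w(a,i)-\langle z_a,w\rangle,\qquad \mathrm{gap}(A,\alpha)=\max_w\min_{a\in A}\mathrm{gain}_{\alpha,w}(a).$$
*The empty pool has gap one.*

We call the pairs $(a,i)$ *slots*. One should think of $z_a$ as a point that deviation $i$ sends to the slot $(a,i)$.

The gap is nonnegative, as $w=0$ shows. For a distribution $\mu$ on $A$, let $z_\mu=\sum_a\mu(a)z_a$. By the minimax theorem, the gap equals $\min_\mu\|(\mu\otimes\alpha-z_\mu)_+\|_1$. Since $z_\mu$ has mass at most one,
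$$\min_\mu\|\mu\otimes\alpha-z_\mu\|_1\le2\,\mathrm{gap}(A,\alpha). \tag{3}$$

The martingale has integer parameters $k,r$ with $2k\,2^r\le N$, and a step size $\rho\le1/2$. It is supported on labels $(c,\sigma)\in[2k]\times\{\pm1\}^r$ and has the form
$$\alpha(c,\sigma)=\frac1{2k}\prod_{p=1}^r\frac{1+\sigma_ps_{p,c}}2 .$$
Initially $s=0$. There are $r$ phases of $\lfloor1/(4\rho^2)\rfloor$ epochs, so $J=r\lfloor1/(4\rho^2)\rfloor$.

Before an epoch of phase $p$, take the first $k$ indices $c$ with $|s_{p,c}|\le1/2$, and call them *active*. Add $\rho u_c$ to $s_{p,c}$ at these indices, where $u$ is a fresh uniform point of $[-1,1]^k$. If there are fewer than $k$ such indices, do nothing.

This defines a martingale $\alpha_1,\dots,\alpha_J$. At all times $\mathbb E\sum_cs_{p,c}^2\le k/12$, while a skipped step requires $\sum_cs_{p,c}^2>k/4$. So each step is taken with probability at least $2/3$.

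**Lemma 4.** *Fix a pool $A$ of at most $M$ nodes, and a past after which step $j$ is taken. Then $\Pr_u[\mathrm{gap}(A,\alpha_j)\ge\kappa\rho]\ge1/2$ in each of these cases:*

*(a) $k\ge1000M$ and $\kappa=1/32$;*

*(b) $k$ is arbitrary and $\kappa=(4M)^{-3/k}/(70k)$.*

*Proof.* We may assume $A\neq\emptyset$. Write $\alpha_u$ for $\alpha_j$, and $s_c$ for the value of $s_{p,c}$ before the step. For active $c$,
$$\alpha_u\{(c,\sigma):\sigma_p=\pm1\}=\frac{1\pm(s_c+\rho u_c)}{4k}. \tag{4}$$
The probabilities of labels with inactive $c$ do not depend on $u$.

(a) For a vector $\xi$ on slots, let $D_c(\xi)=\sum_{a,\sigma}\sigma_p\,\xi(a,(c,\sigma))$. Define $y(\mu)\in\mathbb R^k$ by $y_c(\mu)=(2kD_c(z_\mu)-s_c)/\rho$. By (3) and (4),
$$\mathrm{gap}(A,\alpha_u)\ge\frac{\rho}{4k}\min_\mu\|u-y(\mu)\|_1 .$$
The vectors $y(\mu)$ lie in a subspace of dimension at most $M$ that does not depend on $u$. Their sign patterns $(\mathbf 1[y_c>0])_c$ have VC dimension at most $M$. By Sauer's lemma there are at most $(ek/M)^M$ patterns.

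For a fixed pattern, $\|u-y\|_1$ is at least the sum of $|u_c|$ over the coordinates where $u$ disagrees with the pattern. This is a sum of $k$ independent variables in $[0,1]$, each of mean $1/4$. By Hoeffding's inequality it is below $k/8$ with probability at most $e^{-k/32}$. Finally, $(ek/M)^Me^{-k/32}\le1/2$ when $k\ge1000M$.

(b) Suppose the gap is below $\kappa\rho$ on a set of probability greater than $1/2$. Let $P$ be the uniform law on this set. Its density is at most $2\cdot2^{-k}$. For each $u$ in the set, use (3) to choose $\mu_u$ with
$$\|\mu_u\otimes\alpha_u-z_{\mu_u}\|_1<2\kappa\rho.$$
Taking the first valid choice from a countable dense set makes $\mu_u$ measurable. Define measures on the cube by
$$d\nu_a=\mu_u(a)\,dP,\qquad d\nu_{a,i}=\alpha_u(i)\,d\nu_a,\qquad \nu'_{a,i}=\sum_{b\in A}z_b(a,i)\,\nu_b .$$
Then
$$\sum_{a,i}\|\nu_{a,i}-\nu'_{a,i}\|_1\le2\kappa\rho. \tag{5}$$
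Let $p_a$ be the mass of $\nu_a$. When $p_a>0$, let $m_a$ and $\Sigma_a$ be the mean and covariance of $\nu_a/p_a$.

We build a convex function with a sharp corner at every $m_a$. We use the following theorem [4]: for finitely many distinct points $m_a$, there are numbers $\beta_a$ such that the cells
$$C_a=\{\theta\in[-1,1]^k:\ a\text{ maximizes }\langle\theta,m_a\rangle-\beta_a\}$$
have equal volumes. Letting nodes with equal means share a cell, we obtain $\mathrm{vol}(C_a)\ge2^k/M$. Define
$$h(m)=\max_{\theta\in[-1,1]^k}\Big(\langle\theta,m\rangle-\max_a\big(\langle\theta,m_a\rangle-\beta_a\big)\Big).$$
At $m=m_a$ every $\theta\in C_a$ attains the outer maximum, and so is a subgradient of $h$. The function $h$ is 1-Lipschitz in $\ell_1$. After adding a constant, $0\le h\le2k$ on the cube.

For a nonnegative measure $\nu$ on the cube, let $H(\nu)$ be its mass times the value of $h$ at its mean, with $H(0)=0$. Equivalently, $H(\nu)=\sup_g\int g\,d\nu$, where $g$ ranges over the affine functions that support $h$ at a point of the cube and have slope in $[-1,1]^k$. These satisfy $|g|\le2k$ on the cube. Thus $H$ is nonnegative, sublinear and $2k$-Lipschitz. Since each $z_b$ has mass at most one, $\sum_{a,i}H(\nu'_{a,i})\le\sum_bH(\nu_b)$. With (5), this gives
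$$\sum_a\Big(\sum_iH(\nu_{a,i})-H(\nu_a)\Big)\le4k\kappa\rho. \tag{6}$$

Each term on the left is nonnegative. Fix $a$ with $p_a\ge1/(2M)$, and choose $\theta_{c,+},\theta_{c,-}\in C_a$ for every $c$. For $i=(c,\sigma)$ we have
$$H(\nu_{a,i})\ge\int\big(h(m_a)+\langle\theta_{c,\sigma_p},u-m_a\rangle\big)\,\alpha_u(i)\,d\nu_a .$$
Summing over $i$ and using (4),
$$\sum_iH(\nu_{a,i})-H(\nu_a)\ge\frac{\rho p_a}{4k}\sum_{c\text{ active}}\big(\Sigma_a(\theta_{c,+}-\theta_{c,-})\big)_c .$$
We can make the $c$-th summand equal to the width of $\Sigma_aC_a$ in coordinate $c$. The product of these widths is at least the volume of $\Sigma_aC_a$. By the AM-GM inequality, the right side is then at least
$$\frac{\rho p_a}{4}\big(2^k\det\Sigma_a/M\big)^{1/k}.$$

The law $\nu_a/p_a$ has density at most $4M/2^k$, and hence entropy at least $\ln(2^k/(4M))$. Gaussians maximize entropy for a given covariance, so
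$$\det\Sigma_a\ge(2\pi e)^{-k}\,4^k\,(4M)^{-2}.$$
Nodes with $p_a\ge1/(2M)$ have total mass at least $1/2$. The left side of (6) is therefore at least $\rho(4M)^{-3/k}/(2\pi e)$. The right side equals $\rho(4M)^{-3/k}/17.5$. Since $2\pi e<17.5$, this is a contradiction. ∎

Next we build deviations for which the only way to escape the old pool is to make about $1/\varepsilon$ further evaluations or a further call to Fix.

**Lemma 5.** *Let $L=\lfloor1/(100\varepsilon)\rfloor$, $M=rL^3$ and $2k\,2^r\le N$. Let $\kappa$ be given by either case of Lemma 4, and suppose $\kappa L\ge2$. Put $\rho=1/(\kappa L)$ and $J=r\lfloor1/(4\rho^2)\rfloor$. If $T\ge J$ and $Q/L+2F\le J/6$, then $(F,Q)$ does not suffice, even for linear payoffs on a simplex.*

*Proof.* Note that $F+Q\le LJ\le M$. Let
$$G=\lceil4(MN+1)/\varepsilon\rceil,\qquad B=\lceil20(Q+T)G\,4^T/\varepsilon\rceil .$$

*Nodes.* For each vector $\beta=\lfloor G\alpha\rfloor/G$ with $\alpha\in\Delta_N$, create a *loop* node $b_\beta$. Its vector puts mass $\beta(i)$ on its own slot $(b_\beta,i)$, and is nonzero because $G\ge N$.

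Create *ordinary* nodes inductively. Consider each finitely supported nonnegative vector $z$ on existing slots, with entries in $\mathbb Z/G$ and mass at most one. If no node has this vector yet, create a node $a$ with $z_a=z$.

The *parents* of $a$ are the nodes whose slots have positive mass in $z_a$. Let $\mathrm{Anc}(a)$ be the set reached from $a$ by one or more parent steps. A loop is its own only parent, and an ordinary node is not its own ancestor.

Let $V$ be the set of nodes with at most $M$ ancestors. It is closed under taking parents. A node is specified by listing its own vector and those of its ancestors, so $\log|V|=O(M^2N\log G)$.

*The instance.* Let $K$ be the simplex with coordinates $V\times[N]\times[B]$. Each slot gets an independent uniform *secret* $\pi(a,i)\in[B]$. Its *secret coordinate* is $(a,i,\pi(a,i))$, and $e_{a,i}$ is the corresponding vertex of $K$.

For $x\in K$, let $\hat x(a,i)$ be the mass of $x$ on that coordinate, rounded down to a multiple of $1/G$. Let $\mathrm{node}(x)$ be the node of $V$ with vector $\hat x$. If there is none, use the node with vector zero. Define
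$$\phi_i(x)=e_{\mathrm{node}(x),i},\qquad \mathrm{Fix}(\alpha)=\sum_i\alpha(i)\,e_{b_\beta,i}\quad\text{where }\beta=\lfloor G\alpha\rfloor/G .$$
The point $\mathrm{Fix}(\alpha)$ has node $b_\beta$, so it is an exact fixed point of $\phi_\alpha$. We make the deviations continuous at the end.

*The adversary.* Let $A_j$ be the union of $\mathrm{Anc}(\mathrm{node}(x_t))$ over all rounds before epoch $j$. It is closed under parents, so it is a pool. The adversary draws $\alpha_j$ and picks $w^*$ attaining $\mathrm{gap}(A_j,\alpha_j)$.

Give ordinary nodes cost 1 and loops cost $L+1$. Let $d_j(a)$ be the total cost of $(\{a\}\cup\mathrm{Anc}(a))\setminus A_j$. Put
$$w_j(a,i)=\begin{cases}\frac12w^*(a,i)&\text{if }a\in A_j,\\[2pt] \frac12+\frac{\min(d_j(a),L)}{2L}&\text{otherwise.}\end{cases}$$
Place these values on the secret coordinates, and set $w_j=0$ on all other coordinates. In each round of epoch $j$ the payoff is $f_t(x)=\langle g_t,x\rangle$. The entries of $g_t$ are fresh independent bits with means $(1+w_j)/3$. This noise prevents the payoffs from revealing the secrets.

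The gains with respect to $(\alpha_j,w_j)$ satisfy
$$\mathrm{gain}(a)\ge\begin{cases}\frac12\mathrm{gap}(A_j,\alpha_j)&\text{if }a\in A_j,\\ \frac1{2L}&\text{if }a\notin A_j\text{ and }d_j(a)\le L,\\ 0&\text{otherwise.}\end{cases} \tag{7}$$
The first case holds by the choice of $w^*$. In the second case $a$ is ordinary, and each parent either lies in $A_j$ or has a smaller value of $d_j$. Thus $w_j$ is smaller by at least $1/(2L)$ on the parents' slots than on those of $a$. In the third case $w_j(a,\cdot)=1$.

*The secrets stay hidden.* Say that $\mathrm{Eval}(x)$ *discovers* $\mathrm{node}(x)$, and that $\mathrm{Fix}(\alpha)$ discovers $b_\beta$. Define an *ideal run* in which, for every query or play $x$, the vector $\hat x$ is set to zero on the slots of nodes not yet discovered. The oracles, the adversary and the regret all use this modified vector.

In the ideal run, the discovered nodes are closed under parents and include every $A_j$. Hence $|A_j|\le M$, and $\hat x$ is always the vector of a node in $V$. A call to Eval cannot discover a new loop, so the discovered nodes have total cost at most $Q+(L+1)F$.

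At any moment of the ideal run, condition on the algorithm's coins, the martingale so far, the earlier payoffs, and the secrets of discovered nodes. These determine the next query or play, and the slot values of every $w_j$ used so far. The likelihood of the remaining secrets is proportional to a product with one factor for each slot and round. Each factor is the likelihood ratio of a bit with mean in $[\frac13,\frac23]$ to a bit with mean $\frac13$, and so lies in $[\frac12,2]$. Thus each remaining secret takes any given value with probability at most $4^T/B$.

It follows that the next point has expected mass at most $4^T/B$ on undiscovered secret coordinates. By Markov's inequality and a union bound, with probability at least $1-\varepsilon/20$ this mass is below $1/G$ for all $Q+T$ points. In that event the real and ideal runs coincide.

*Regret in the ideal run.* Rounding loses at most $MN/G$ on discovered slots, and undiscovered secret coordinates carry expected mass at most $1/G$. These add up to at most $\varepsilon/4$. Averaging over $g_t$, for $t$ in epoch $j$, gives
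$$\mathbb E\langle\alpha_j,R_t\rangle\ge\tfrac13\,\mathbb E\,\mathrm{gain}(\mathrm{node}(x_t))-\tfrac{\varepsilon}{12}.$$

Call epoch $j$ *good* if $\mathrm{gap}(A_j,\alpha_j)\ge\kappa\rho=1/L$. The pool $A_j$ is determined before step $j$ is drawn. By Lemma 4, each epoch is good with probability at least $\frac23\cdot\frac12=\frac13$.

Call epoch $j$ *paid* if one of its plays has $d_j(\mathrm{node}(x_t))>L$. In that case $A_{j+1}\setminus A_j$ has cost at least $L$. These sets are disjoint and consist of discovered nodes. So at most $Q/L+2F\le J/6$ epochs are paid.

In expectation, at least $J/6$ epochs are good and unpaid. By (7), all their plays have gain at least $1/(2L)$, and all other plays have nonnegative gain. Inequality (1), whose proof applies unchanged to the ideal run, bounds its expected regret below by
$$\frac J6\cdot\frac T{2J}\cdot\frac1{6L}-\frac{\varepsilon T}{12}\ge1.3\,\varepsilon T .$$
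Regret lies in $[-T,T]$, so the real run has expected regret at least $1.2\,\varepsilon T$. Fix secrets for which this holds.

*Continuity.* For a Borel set $S\subseteq K$, let $\lambda(S)$ be the expected number of points of $S$ that are played, queried or returned by Fix. This is a finite Borel measure. By inner regularity there are compact sets $S_a\subseteq\mathrm{node}^{-1}(a)$ whose union misses $\lambda$-measure at most $\varepsilon/20$.

These sets are disjoint and finite in number. So there is a continuous partition of unity $(\omega_a)$ with $\omega_a=1$ on $S_a$. Replace $\phi_i$ by $\sum_a\omega_ae_{a,i}$. Keep $\mathrm{Fix}(\alpha)$ if it lies in $\bigcup_aS_a$. Otherwise use the lexicographically least fixed point of the new $\phi_\alpha$, which exists by Brouwer's theorem. Keep the same adversary.

The run changes with probability at most $\varepsilon/20$, so the expected regret is at least $1.1\,\varepsilon T$. ∎

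*Proof of Theorem 3, parts 1 and 2.* We have $L\ge1/(200\varepsilon)$. When $\kappa L\ge2$, we also have $r\kappa^2L^2/8\le J\le T$. Lemma 5 then shows that every sufficient budget has $F+\varepsilon Q=\Omega(r\kappa^2\varepsilon^{-2})$.

For part 1, take $r=\lfloor\frac18\log_2N\rfloor$, $k=1000M$ and $\kappa=1/32$. There are enough labels, since $2k\,2^r\le\varepsilon^{-3}4^r\le N$.

For part 2, take $r=1$ and case (b) of Lemma 4. Since $4M\le\varepsilon^{-3}$, we get $\kappa\ge\varepsilon^{9/k}/(70k)$. If $\kappa L<2$, the claimed bound is at most one for small enough $c_0$, and there is nothing to prove.

In both cases the dimension is at most $|V|NB=2^{\mathrm{poly}(N,T)}$. ∎

The large dimension was used to handle private coins and unevaluated plays. Call an algorithm *explicit* if it chooses its oracle calls and its mixed strategies deterministically, and each mixed strategy is supported on points already evaluated. The algorithm of [10] and the orbit method of [13] are explicit.

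**Corollary 6.** *For explicit algorithms, parts 1 and 2 of Theorem 3 hold on a simplex of dimension $O(N\varepsilon^{-7}\log^2N)$.*

*Proof.* Keep the parameters $L,M,\rho,J$. Use coordinates $[B']\times[N]$, where $B'=M+\lceil4M^2/\varepsilon\rceil$. We answer calls as they arrive, repeating earlier answers when they apply.

For a new call, choose an unused $a\in[B']$ such that every point evaluated so far, including the present query, has mass at most $\varepsilon/(4M)$ on $\{a\}\times[N]$. Each point rules out at most $4M/\varepsilon$ choices, so such an $a$ exists. For $\mathrm{Eval}(x)$, set $\phi_i(x)=e_{a,i}$, and let $z_a$ be the restriction of $x$ to previously used slots. For $\mathrm{Fix}(\alpha)$, return $x=z_a=\sum_i\alpha(i)e_{a,i}$ and set $\phi_i(x)=e_{a,i}$. In both cases, $x-z_a$ has mass at most $\varepsilon/4$ on all slots ever used.

Let $A_j$ contain all nodes created before epoch $j$. For a node created during epoch $j$, let $d_j(a)$ be the cost of the nodes created in that epoch up to and including $a$. Define $w_j$ as before on the nodes created so far, and set it to zero elsewhere. Use the payoff vector $(1+w_j)/3$.

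Then (7) and the count of paid epochs still hold, so the expected regret is at least $1.3\,\varepsilon T$. Fix an outcome of the martingale attaining this bound. The calls and payoffs are now deterministic, and they prescribe $\Phi$ at finitely many points. Extend $\Phi$ continuously, and define Fix at all other arguments by Brouwer's theorem. ∎

It remains to prove part 3. The algorithms are those of [10] and [13], run in batches, and we include the analysis for completeness.

**Lemma 7.** *Let $J=\lceil72\varepsilon^{-2}\ln N\rceil\le T$ and $L'=\lceil3/\varepsilon\rceil$. Both $(J,0)$ and $(0,JL')$ are sufficient budgets.*

*Proof.* Divide all $T$ rounds into $J$ batches of at most $2T/J$ rounds. For each batch, Hedge supplies $\alpha\in\Delta_N$.

With the first budget, let $\mu$ be the point mass at $\mathrm{Fix}(\alpha)$. With the second, start at any $y_0\in K$, compute $y_{b+1}=\phi_\alpha(y_b)$ for $b<L'$, and let $\mu$ be uniform on $y_0,\dots,y_{L'-1}$. Play a fresh sample from $\mu$ in each round of the batch.

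The algorithm can compute $\bar R_t(i)=\mathbb E_{x\sim\mu}[f_t(\phi_i(x))-f_t(x)]$. It gives Hedge the sum of these vectors over the batch. By concavity,
$$\langle\alpha,\bar R_t\rangle\le\mathbb E_{x\sim\mu}[f_t(\phi_\alpha(x))-f_t(x)]\le1/L',$$
because the expectation is zero in the first case and telescopes in the second. The guarantee of Hedge gives
$$\max_i\sum_t\bar R_t(i)\le\frac T{L'}+\frac{2T}J\sqrt{2J\ln N}\le\frac{2\varepsilon T}3 .$$
For each $i$, the terms $R_t(i)-\bar R_t(i)$ are martingale differences with conditional range of length at most two. The exponential moment bound of Hoeffding and Azuma yields
$$\mathbb E\max_i\sum_t\big(R_t(i)-\bar R_t(i)\big)\le\sqrt{2T\ln N}\le\varepsilon T/6 .$$
Adding the two bounds proves the lemma. ∎

If $F+\varepsilon Q\ge C\varepsilon^{-2}\log N$ with $C$ large enough, then $F\ge J$ or $Q\ge JL'$. This completes the proof of Theorem 3.
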